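\documentclass[11pt]{article}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{microtype,enumitem,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\wstd}{w^{\textnormal{std}}}
\newcommand{\wrob}{w^{\textnormal{rob}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof That More Data Can Expand\\ the Cross Generalization Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training usually costs some performance on clean data, and one might
expect a larger training set to reduce this cost. Chen, Min, Zhang and Karbasi
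showed that for linear classifiers on Gaussian data the cost can grow instead. It
grows forever against a strong adversary, and up to a critical sample size against
a weak one. We give a short, self-contained proof of their theorem. Its hardest
step, a uniform upper bound on the critical sample size, becomes one application of
Jensen's inequality, which also shows that their unspecified universal constant can
be taken to be $4$. Along the way we correct a factor of two in the limiting value
of the cost. Their theorem for Bernoulli data follows from the same lemmas.
\end{abstract}

\section{Introduction}

A common way to protect a model against small perturbations of its input is to
train it on worst-case perturbations of the data \citep{goodfellow,madry}. The
resulting model often has a higher loss on clean test data than one trained in the
standard way \citep{tsipras}. \citet{chen} call the expected difference the
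\emph{cross generalization gap}, and ask how it depends on the number $n$ of
training points.

Their main result, Theorem~1 of their paper, answers this question for a Gaussian
mixture under the linear loss. Consider one coordinate, with signal $\mu$, noise
level $\sigma$ and perturbation budget $\eps=\delta\mu$. When $\delta>1$, every
additional sample widens the gap. When $\delta<1$, the gap first widens and then
narrows, and the turn occurs when $n\mu^2/\sigma^2$ is within a universal constant
of $2\log\frac1{1-\delta}$. Most of their proof is spent locating this turn
uniformly in $\delta\in(0,1)$. In this paper we locate it with three direct
inequalities.

\subsection{Our Contributions}

We prove all four parts of the Gaussian theorem (Theorem~\ref{thm:gaussian}). The
proof takes one derivative and then uses the power series and the convexity of the
exponential function. It relies on no lemma from earlier work. The constants also
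improve: the original $3/2$ becomes $3$, which is optimal, and the unspecified
constant $K_0$ becomes $4$. The Bernoulli theorem (Theorem~\ref{thm:bernoulli})
then follows by normal approximation, as in the original paper.

One point of the original statement needs a correction. The closed form that
\citet{chen} use for the robust classifier does not solve their training problem,
and its gap is exactly twice that of the true solution. The sign and the
monotonicity of the gap are unaffected, but the printed limit is too large by a
factor of two. We treat both classifiers. We obtain the printed statement for their
closed form, and the corrected statement for the classifier as they define it.

\section{Related Work}

\paragraph{The gap as a function of the sample size}
The closest work is that of \citet{chen}, whose data models are variants of those of
\citet{schmidt}. We keep their reduction of the gap to a function of one variable,
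and their first step of factoring a Gaussian density out of its derivative. What we
replace is the analysis of the remaining factor; Section~\ref{sub:discussion}
compares the two arguments. \citet{min} study a different quantity in the same
model, the test loss of the robust classifier itself. \citet{hayes} studies the
difference between training and test loss. Up to scaling, the number
$\frac1\delta\log\frac{1+\delta}{1-\delta}$ in our proof appears there as a
threshold for that difference. He also reports a tighter bound on the increasing
stage of the cross generalization gap, deferred to an appendix. We have not compared
that bound with ours, and we claim no priority for improving the constant $3/2$. We
know of no earlier simplification of the proof for the decreasing stage.

\paragraph{Robust linear classifiers}
It is well known that an $\ell_\infty$ adversary lowers the margin of a linear
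classifier by a multiple of its $\ell_1$ norm \citep{goodfellow,yin}. Under the
linear loss, robust training therefore sets to zero the weights whose empirical
signal is below the budget. This rule appears in \citet[Appendix~A]{mousavi}, who
use it to bound the gap with high probability for bounded data. We rederive it in
Lemma~\ref{lem:gap}, and it accounts for the factor of two mentioned above.

\section{Preliminaries}

\subsection{Notation}

We write $[d]=\{1,\dots,d\}$, and $v(j)$ for coordinate $j$ of a vector $v$. The
standard normal density and distribution function are $\varphi$ and $\Phi$. The
function $\sign$ acts on vectors coordinatewise, with $\sign(0)=0$, and
$H=(1+\sign)/2$ is the Heaviside function. A sequence is strictly increasing, or
decreasing, on a range of $n$ if its restriction to that range is.

\subsection{Problem Setup}

Fix $W>0$ and $\eps>0$. Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent copies of a
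random pair $(x,y)\in\R^d\times\{\pm1\}$. A weight vector $w$ incurs the loss
$-y\langle w,x\rangle$. Standard and robust training therefore return
\begin{equation}\label{eq:training}
\wstd_n\in\argmax_{\|w\|_\infty\le W}\frac1n\sum_{i=1}^n y_i\langle w,x_i\rangle\,,
\qquad
\wrob_n\in\argmax_{\|w\|_\infty\le W}\frac1n\sum_{i=1}^n\,
\min_{\|z\|_\infty\le\eps} y_i\langle w,x_i+z\rangle\,.
\end{equation}
We will see that both problems split over the coordinates. If a coordinate has an
interval of optimal values, we take its midpoint. For Gaussian data such ties have
probability zero. The cross generalization gap is the expected excess test loss of
the robust classifier,
\begin{equation}\label{eq:gap}
g_n=\E\,\langle \wstd_n-\wrob_n,\mu\rangle\,,\qquad\text{where }\mu=\E[yx]\,.
\end{equation}

\section{Classification}\label{sec:classification}

Let $u=\frac1n\sum_{i=1}^n y_ix_i$. \citet{chen} define the robust classifier by
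\eqref{eq:training}, but compute with
\[
\tilde w_n=W\sign\bigl(u-\eps\sign(u)\bigr)\,.
\]
The two are different. For example, if $d=W=u=1$ and $\eps=2$, the robust objective
is $w-2|w|$. It equals $0$ at $\wrob_n=0$ and $-3$ at $\tilde w_n=-1$. We write
$\tilde g_n$ for the gap \eqref{eq:gap} with $\tilde w_n$ in place of $\wrob_n$.

\subsection{Gaussian Model}

In this model $y$ is a uniform sign and, given $y$, the input $x$ has law
$\cN(y\mu,\diag(\sigma(1)^2,\dots,\sigma(d)^2))$, where all $\mu(j)\ge0$ and
$\sigma(j)>0$. We exclude the case $\mu=0$, in which the gap vanishes identically.
Put
\begin{equation}\label{eq:parameters}
J=\{j\in[d]:\mu(j)>0\}\,,\qquad \delta_j=\frac{\eps}{\mu(j)}\quad(j\in J)\,.
\end{equation}

\begin{theorem}[Gaussian model, \textbf{proof in Appendix~\ref{app:gaussian}}]
\label{thm:gaussian}
In the Gaussian model, the gap has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
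\item For every $n\ge1$, $g_n\ge0$.
\item As $n\to\infty$, $g_n$ converges to $W\sum_{j\in J}\mu(j)H(\delta_j-1)$.
\item If $\eps<\min_{j\in J}\mu(j)$, then $g_n$ is strictly increasing on the range
\[
n\le\min_{j\in J}\,\max\left\{3,\,2\log\frac1{1-\delta_j}\right\}
\frac{\sigma(j)^2}{\mu(j)^2}
\]
and strictly decreasing on the range
\[
n\ge\max_{j\in J}\left(4+2\log\frac1{1-\delta_j}\right)
\frac{\sigma(j)^2}{\mu(j)^2}\,.
\]
\item If $\eps\ge\|\mu\|_\infty$, then $g_n$ is strictly increasing on $n\ge1$.
\end{enumerate}
Moreover, $\tilde g_n=2g_n$. Hence $\tilde g_n$ satisfies (a), (c) and (d), and it
satisfies (b) with $2W$ in place of $W$.
\end{theorem}

The last sentence gives the conclusions printed in \citet[Theorem~1]{chen}, with
$K_0=4$. Parts (c) and (d) are their weak and strong adversary regimes. When all
coordinates are alike, the weak regime has a single turning point.

\begin{cor}[\textbf{Proof in Appendix~\ref{app:cor}}]\label{cor:gaussian}
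Suppose that $\mu(j)=\mu_0$ and $\sigma(j)=\sigma_0$ for all $j$, and that
$\delta=\eps/\mu_0<1$. There is a number $t^*(\delta)$, with
\[
\max\left\{3,\,2\log\frac1{1-\delta}\right\}<t^*(\delta)<4+2\log\frac1{1-\delta}
\qquad\text{and}\qquad \lim_{\delta\to0}t^*(\delta)=3\,,
\]
such that $g_n$ is strictly increasing on $n\le t^*(\delta)\sigma_0^2/\mu_0^2$ and
strictly decreasing on $n\ge t^*(\delta)\sigma_0^2/\mu_0^2$.
\end{cor}

Taking $\delta$ small and $\sigma_0/\mu_0$ large, we see that the constant $3$ in
part (c) cannot be raised, and that the constant $4$ cannot be replaced by anything
below $3$.

\subsection{Bernoulli Model}

Fix $\tau\in(0,1)$ and a nonzero $\theta\in\R^d_{\ge0}$. In this model $y$ is a
uniform sign and $x(j)=y\theta(j)\xi(j)$, where the $\xi(j)$ are random signs of
mean $\tau$, independent of each other and of $y$. Thus $yx(j)$ has mean
$\mu(j)=\tau\theta(j)$ and variance $\sigma(j)^2=(1-\tau^2)\theta(j)^2$. Define $J$
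and $\delta_j$ by \eqref{eq:parameters}. Let $s_n$ be the gap of the Gaussian model
on the coordinates in $J$ that has these means and variances.

\begin{theorem}[Bernoulli model, \textbf{proof in Appendix~\ref{app:bernoulli}}]
\label{thm:bernoulli}
In the Bernoulli model, with $C_0=\frac{\sqrt{10}+3}{6\sqrt{2\pi}}$, we have
\begin{equation}\label{eq:strip}
|g_n-s_n|\le\frac{4C_0W\tau\|\theta\|_1(1+\tau^2)}{\sqrt{n(1-\tau^2)}}\,,
\end{equation}
and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item For every $n\ge1$, $g_n\ge0$.
\item As $n\to\infty$, $g_n$ converges to $W\tau\sum_{j\in J}\theta(j)H(\delta_j-1)$.
\item If $\eps<\tau\min_{j\in J}\theta(j)$, then $s_n$ is strictly increasing on the
first of the following ranges and strictly decreasing on the second:
\[
n\le\frac{1-\tau^2}{\tau^2}\max\left\{3,\,2\min_{j\in J}\log\frac1{1-\delta_j}\right\},
\qquad
n\ge\frac{1-\tau^2}{\tau^2}\left(4+2\max_{j\in J}\log\frac1{1-\delta_j}\right).
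\]
\item If $\eps\ge\tau\|\theta\|_\infty$, then $s_n$ is strictly increasing on $n\ge1$.
\end{enumerate}
Again $\tilde g_n=2g_n$.
\end{theorem}

Doubling $g_n$ and $s_n$ gives the conclusions printed in \citet[Theorem~3]{chen}.

\subsection{Discussion}\label{sub:discussion}

Both the original proof and ours come down to one comparison. With
$t=n\mu^2/\sigma^2$, the gap in one coordinate has positive derivative exactly when
\begin{equation}\label{eq:comparison}
\frac{1+\delta}2\,e^{-\delta t}+\frac{1-\delta}2\,e^{\delta t}<e^{\delta^2t/2}\,.
\end{equation}
The hard part is to reverse this inequality for all
$t\ge K_0+2\log\frac1{1-\delta}$, with $K_0$ independent of $\delta$. Discarding the
decaying term on the left is not enough, because for small $\delta$ the other term
overtakes the right side only when $t$ is of order $1/\delta$.

\citet{chen} therefore split $(0,1)$ at an unspecified point. Below it they combine
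a Taylor expansion in $\delta$ with a monotonicity statement, which in turn requires
the boundedness of a further function. Above it they use a separate estimate. For
the constant $3/2$, they locate the maximizer of an auxiliary function and prove
that it is monotone in $\delta$ by two more differentiations. In all, the argument
uses six auxiliary functions and four intermediate constants.

We use instead that the left side of \eqref{eq:comparison} is an average of two
exponentials. Jensen's inequality gives nothing useful at first, since the larger
weight is on the decaying term. But shifting $t$ by
$T=\frac1\delta\log\frac{1+\delta}{1-\delta}$ exchanges the two weights. Jensen's
inequality then bounds the average below by $e^{\delta^2(t-T)}$, and this reverses
\eqref{eq:comparison} for $t>2T$, for all $\delta\in(0,1)$ at once. The step is a
two-point case of the familiar device of changing measure before applying Jensen's
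inequality.

\section{Conclusion}

The two adversary regimes found by \citet{chen}, and the position of the turn in the
weak regime, follow from a few elementary estimates on an average of two
exponentials. These estimates determine the critical value of $n\mu^2/\sigma^2$ to
within an additive $4$, uniformly over the weak regime.

\clearpage
\begin{appendices}

\section{Proof of Theorem~\ref{thm:gaussian}}\label{app:gaussian}

\begin{lemma}\label{lem:psi}
For $\delta>0$ and $t>0$, let
\[
\psi_\delta(t)=2\Phi(\sqrt t)-\Phi\bigl((1+\delta)\sqrt t\bigr)
-\Phi\bigl((1-\delta)\sqrt t\bigr)\,.
\]
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\psi_\delta\ge0$.
\item As $t\to\infty$, $\psi_\delta(t)\to H(\delta-1)$.
\item If $\delta<1$ and $\lambda=\log\frac1{1-\delta}$, then $\psi_\delta'(t)>0$ for
$t\le\max\{3,2\lambda\}$, and $\psi_\delta'(t)<0$ for $t\ge4+2\lambda$.
\item If $\delta\ge1$, then $\psi_\delta'(t)>0$ for all $t$.
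\end{enumerate}
\end{lemma}

\begin{proof}
We have
$\psi_\delta(t)=\int_0^{\delta\sqrt t}\bigl(\varphi(\sqrt t-v)-\varphi(\sqrt t+v)\bigr)\,dv$,
and the integrand is nonnegative. This gives (a). The limit in (b) is
$2-1-H(1-\delta)=H(\delta-1)$.

Put $p=\frac{1+\delta}2$ and $q=\frac{1-\delta}2$. Differentiation gives
\begin{equation}\label{eq:derivative}
\psi_\delta'(t)=\frac{e^{-t/2}}{\sqrt{2\pi t}}\Bigl(1-e^{-\delta^2t/2}M(t)\Bigr),
\qquad
M(t)=pe^{-\delta t}+qe^{\delta t}=\cosh\delta t-\delta\sinh\delta t\,.
\end{equation}
So we must compare $M(t)$ with $e^{\delta^2t/2}$. If $\delta\ge1$, then
$M(t)\le\cosh\delta t-\sinh\delta t=e^{-\delta t}<1$, which proves (d). For (c), let
$\delta<1$. It suffices to treat three ranges of $t$.

\medskip\noindent\emph{The range $t\le3$.}
In the following series, the term with $k=1$ is at most $\delta^2t/2$ and all later
terms are negative:
\begin{equation}\label{eq:series}
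M(t)=1+\sum_{k\ge1}\frac{\delta^{2k}t^{2k-1}}{(2k)!}\,(t-2k)
\le1+\frac{\delta^2t}2<e^{\delta^2t/2}\,.
\end{equation}

\medskip\noindent\emph{The range $1\le t\le2\lambda$.}
Here
\[
2pe^{-\delta t}\le(1+\delta)e^{-\delta}<1
\qquad\text{and}\qquad
2qe^{\delta t}=e^{\delta t-\lambda}\le e^{(2\delta-1)t/2}\le e^{\delta^2t/2}\,.
\]
Averaging the two bounds gives $M(t)<e^{\delta^2t/2}$.

\medskip\noindent\emph{The range $t\ge4+2\lambda$.}
Define $T$ by $e^{\delta T}=p/q$. The inequality $\log(1+v)<v$ for $v>0$ gives
$\log(1+\delta)<\delta$ and $\lambda<\frac{\delta}{1-\delta}$, that is,
$\lambda<\delta+\delta\lambda$. Hence
\[
T=\frac{\log(1+\delta)+\lambda}{\delta}<2+\lambda\le\frac t2\,.
\]
Since $p,q>0$, $p+q=1$ and $p-q=\delta$, Jensen's inequality yields
\[
M(t)=p\,e^{\delta(t-T)}+q\,e^{-\delta(t-T)}\ge e^{\delta^2(t-T)}>e^{\delta^2t/2}\,.
\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gap}
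Let $h(v)=\sign(v)-\frac12\sign(v+\eps)-\frac12\sign(v-\eps)$. In both data models,
\[
g_n=W\sum_{j\in J}\mu(j)\,\E\,h(u(j))\qquad\text{and}\qquad\tilde g_n=2g_n\,.
\]
\end{lemma}

\begin{proof}
Since $\min_{\|z\|_\infty\le\eps}y_i\langle w,z\rangle=-\eps\|w\|_1$, the two
objectives in \eqref{eq:training} are $\sum_j u(j)w(j)$ and
$\sum_j\bigl(u(j)w(j)-\eps|w(j)|\bigr)$. The $j$-th term of the second is maximized
at $W\sign(u(j))$ if $|u(j)|>\eps$, at $0$ if $|u(j)|<\eps$, and on the segment
between these two points if $|u(j)|=\eps$. Therefore
\[
\wstd_n(j)=W\sign(u(j))\,,\qquad
\wrob_n(j)=\frac W2\bigl(\sign(u(j)+\eps)+\sign(u(j)-\eps)\bigr)\,,
\]
and \eqref{eq:gap} gives the first claim. The second follows from the identity
$\sign(v)-\sign(v-\eps\sign(v))=2h(v)$. Both of its sides are odd in $v$, and both
equal $1-\sign(v-\eps)$ for $v>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
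The variable $u(j)$ has law $\cN(\mu(j),\sigma(j)^2/n)$, so for every real $c$,
\begin{equation}\label{eq:sign}
\E\sign(u(j)+c)=2\Phi\left(\frac{\sqrt n\,(\mu(j)+c)}{\sigma(j)}\right)-1\,.
\end{equation}
Using this with $c=0,\eps,-\eps$ in Lemma~\ref{lem:gap}, we get
\begin{equation}\label{eq:formula}
g_n=W\sum_{j\in J}\mu(j)\,\psi_{\delta_j}\!\left(\frac{n\mu(j)^2}{\sigma(j)^2}\right).
\end{equation}
The sum is nonempty and its coefficients are positive. Each of (a)--(d) now follows
by applying the same part of Lemma~\ref{lem:psi} to every term. The identity
$\tilde g_n=2g_n$ is part of Lemma~\ref{lem:gap}.
\end{proof}

\section{Proof of Corollary~\ref{cor:gaussian}}\label{app:cor}

\begin{proof}
By \eqref{eq:formula}, $g_n=Wd\mu_0\,\psi_\delta(n\mu_0^2/\sigma_0^2)$. The function
$F(t)=e^{-\delta^2t/2}M(t)$ in \eqref{eq:derivative} is a positive combination of two
nonconstant exponentials, so it is strictly convex. Since $F(0)=1$, the equation
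$F(t)=1$ has at most one positive root. By Lemma~\ref{lem:psi}(c), there is such a
root $t^*(\delta)$, it lies in the stated interval, and $\psi_\delta'$ changes sign
there from positive to negative. For fixed $t>3$, the series in \eqref{eq:series}
gives $F(t)=1+\frac12t(t-3)\delta^2+O(\delta^4)$ as $\delta\to0$. Hence
$3<t^*(\delta)<t$ for all small $\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:bernoulli}}\label{app:bernoulli}

Like \citet{chen}, we use the Berry--Esseen inequality with its optimal constant for
binomial distributions.

\begin{lemma}[\citealp{schulz}]\label{lem:be}
Let $S$ be a sum of $n$ independent random signs of mean $\tau\in(-1,1)$, and let
$C_0=\frac{\sqrt{10}+3}{6\sqrt{2\pi}}$. For every real $z$,
\[
\left|\Pr\left[\frac{S-n\tau}{\sqrt{n(1-\tau^2)}}\le z\right]-\Phi(z)\right|
\le\eta_n:=\frac{C_0(1+\tau^2)}{\sqrt{n(1-\tau^2)}}\,.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bernoulli}]
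Fix $j\in J$. Then $u(j)=\theta(j)S/n$, with $S$ as in Lemma~\ref{lem:be}. For every
integer $k>0$,
\[
\Pr[S=k]=\left(\frac{1+\tau}{1-\tau}\right)^k\Pr[S=-k]\ge\Pr[S=-k]\,.
\]
The function $h$ is odd and is nonnegative on $(0,\infty)$, so $\E\,h(u(j))\ge0$.
Lemma~\ref{lem:gap} now gives (a), as well as $\tilde g_n=2g_n$.

Taking left limits shows that Lemma~\ref{lem:be} also holds with $<z$ in place of
$\le z$. Hence
\[
\E\sign(u(j)+c)=1-\Pr[u(j)\le-c]-\Pr[u(j)<-c]
\]
is within $2\eta_n$ of the Gaussian value \eqref{eq:sign}. It follows that
$\E\,h(u(j))$ is within $4\eta_n$ of its Gaussian value. Multiplying by $W\mu(j)$
and summing over $j\in J$ proves \eqref{eq:strip}. Finally, apply
Theorem~\ref{thm:gaussian} to $s_n$, for which
$\sigma(j)^2/\mu(j)^2=(1-\tau^2)/\tau^2$. This gives (c) and (d), and together with
\eqref{eq:strip} it gives (b).
\end{proof}

\end{appendices}
\end{document}
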